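# Sharp generalization thresholds in Random Features Hopfield Networks: where Gaussian equivalence holds and where it fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical and replica work indicates that a Hopfield Network of $N$ neurons, trained on $\alpha N$ superpositions of $D$ random features, has attractors near superpositions it never saw. We prove sharp thresholds for this behaviour. Let training and test examples mix $\ell\ge3$ and $L$ features, both odd. If $L\to\infty$ and $L\ell\gg\log N$, zero-temperature dynamics in random order stays near a test example when $LD/N$ is below an explicit constant, and moves a macroscopic distance away above it. The proof rests on a Gaussian equivalence theorem that allows sparse coefficients. The Gaussian picture fails at both ends of the range. For $L=\ell=D$ the network learns the parity of the features as an extra feature, which doubles the critical $D$. For fixed $L=\ell$, unusually frequent features destabilize the examples: the threshold for stability under every update order is an explicit multiple of $N/\log\log N$.

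---

The replica theory of the Hopfield Model [2] predicts the load at which each retrieval state disappears, including mixtures of several memories [3]. Classical rigorous results give error-free retrieval of order $N/\log N$ memories [4] and retrieval with errors at small linear load [5,6]. Gayrard [7] proved that mixtures of a fixed number of independent memories are exact fixed points up to a load of order $N/\log N$. In all these works the network is handed the patterns that it later mixes.

In the Random Features Hopfield Model [8] the network sees only nonlinear superpositions of hidden features. Kalaj et al. [1] discovered that it nevertheless stabilizes new superpositions. This differs from the recovery of archetypes from noisy copies, studied for instance in [9,10]. They reported that the number of features can be of order $N$ for sparse examples and of order $\sqrt N$ for dense ones. Their replica calculation assumes dense Gaussian training coefficients, yet it fits simulations with sparse ones, and they asked whether the Gaussian Equivalence Theorem [11,12] extends to that case.

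In this work we prove such an extension and use it to locate the generalization transition for mixtures of many features. We also show that each of the two cases simulated in [1], fixed sparsity and full density, involves a mechanism that the Gaussian theory does not contain.

**Random Features Hopfield Model.** Let $F\in\{\pm1\}^{N\times D}$ have independent uniform entries. Its columns are the *features*. The *training coefficients* $c_1,\dots,c_P$ are independent, each with uniform signs on a uniformly chosen set of $\ell$ coordinates and zeros elsewhere. Set

$$\xi_\nu=\operatorname{sign}(Fc_\nu),\qquad J_{ij}=\frac1N\sum_{\nu=1}^P\xi_{\nu i}\xi_{\nu j},\qquad \mathcal H(s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j .$$

An update replaces one $s_i$ by $\operatorname{sign}\sum_{j\ne i}J_{ij}s_j$, and does nothing if this field is zero. In *random order*, each step updates an independent uniform neuron. A sweep is $N$ steps.

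The *test example* is $\xi=\operatorname{sign}(Fc)$, where $c$ is a fixed vector with $L$ entries $\pm1$ and the others zero. We start the dynamics at $\xi$ and follow the magnetization $m(s)=s\cdot\xi/N$.

Throughout, $L$ and $\ell$ are odd, $3\le L,\ell\le D$, and $P/N\to\alpha\in(0,\infty)$. "Whp" means with probability tending to one. In all our regimes, whp neither $c$ nor $-c$ is a training coefficient. We write $Z$ for an independent standard Gaussian, and

$$\kappa_n=2^{1-n}\binom{n-1}{(n-1)/2},\qquad \kappa=\kappa_L,\qquad d=\frac{P\ell}{D}.$$

Thus $\kappa_n$ is the correlation of a majority of $n$ signs with one of them, and $d$ is the mean number of training examples per feature.

**Generalization transition.** We first consider the regime

$$L\to\infty,\qquad \frac{L\ell}{\log N}\to\infty,\qquad \frac{LD}{N}\to a\in(0,\infty),\qquad \ell\kappa_\ell^2\to\vartheta. \tag{1}$$

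Here $\vartheta$ decreases from $3/4$ at $\ell=3$ to $2/\pi$ as $\ell\to\infty$. We assume that $L=\ell=D$ holds either for all $N$, in which case $\omega=2$, or for none, in which case $\omega=1$. Define

$$\chi(\sigma)=\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2\sigma^2/2},\qquad
\mathcal A(\sigma)=\frac{\sigma^2}{\left(\frac\pi2+\frac1\alpha\right)(1-\chi(\sigma))^{-2}+\frac{1-\vartheta}{\vartheta\alpha}},$$

and let $a_c(\alpha,\vartheta)=\max_{\sigma>0}\mathcal A(\sigma)$.

**Theorem 1.** *Assume (1), and run the dynamics in random order until it reaches a fixed point $\tilde s$.*

*(a) Let $a<\omega^2a_c$, and let $\sigma_*$ be the smallest positive root of $\omega^2\mathcal A(\sigma)=a$. Whp $m=1-o(1)$ at all times. Moreover, in probability,*

$$\sqrt L\,(1-m(\tilde s))\to4\omega\sqrt{\frac2\pi}\sum_{k=1,3,5,\dots}\mathbb P\Big(Z>\frac k{\sigma_*}\Big),\qquad \Big\|\frac{F^{\top}\tilde s}{\kappa N}-c\Big\|_\infty\to0 .$$

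*(b) Let $a>\omega^2a_c$. There is $\delta>0$ such that whp $m$ falls below $1-\delta$ within $O(\sqrt L)$ sweeps. If also $\ell\ge\log N$, then whp $m(\tilde s)\le1-\delta$.*

Below the threshold, the fixed point therefore identifies every coefficient of the unseen example. We note three further consequences.

* In the fully dense case the critical number of features is $2\sqrt{a_c(\alpha,2/\pi)\,N}$. This is twice the value given by the formula that holds in all the other cases.
* Outside that case the training sparsity enters only through $\vartheta$. Comparing denominators in $\mathcal A$ shows that it changes $a_c$ by a factor of at most $3\pi/8<1.18$.
* If $\ell\ge\log N$, then $L$ may grow arbitrarily slowly. By a diagonal argument, the theorem covers dense training with $N\to\infty$ at fixed $L$ and $D/N$, followed by $L\to\infty$.

When both sparsities are fixed, a different scale appears. For fixed $L=\ell$ let

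$$\mathcal I=\max_{t\ge0}\Big\{-\tfrac{L+1}2\log(\cosh t-\kappa\sinh t)-\tfrac{L-1}2\log(\cosh t+\kappa\sinh t)-\tfrac{\alpha L}2t^2\Big\}>0 .$$

**Theorem 2.** *Fix $L=\ell$. Suppose that $D=O(N)$ and $D\log\log N/N\to\gamma\in(0,\infty]$.*

*(a) If $\gamma<\alpha L\mathcal I$, then whp every sequence of updates keeps $m\ge1-1/\log N$.*

*(b) If $\gamma>\alpha L\mathcal I$, then whp some sequence of updates leads to within Hamming distance $o(N)$ of a single feature that does not occur in the test example. There $m=o(1)$.*

Part (b) applies at every positive value of $D/N$, however large $\alpha$ is.

**Theoretical results.** The main tool for Theorem 1 concerns the nonlinear part of the examples. For $x\in\{\pm1\}^D$ let

$$r_\nu(x)=\operatorname{sign}(c_\nu\cdot x)-\kappa_\ell\,c_\nu\cdot x .$$

If $\ell=D$, we also remove from $r_\nu$ its component along the parity $\prod_kx_k$. Define

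$$\eta(x)=\frac1{\kappa_\ell d}\sum_\nu(c\cdot c_\nu)\,r_\nu(x),\qquad \tau^2=\frac{a(1-\vartheta)}{\alpha\vartheta},\qquad \beta^2=a\Big(\frac\pi2+\frac1\alpha\Big).$$

**Theorem 3.** *Assume (1), and let $E_0$ average over uniform $x$ at fixed coefficients. For every real $t$, in probability,*

$$\sup_{p\in\mathbb R^D}\Big|E_0\,e^{it\eta(x)+ip\cdot x}-e^{-t^2\tau^2/2}E_0\,e^{ip\cdot x}\Big|\to0 .$$

Thus $\eta$ acts as a Gaussian noise independent of all linear forms at once, even when $\ell=3$. The uniformity in $p$ lets us apply the result along a trajectory that depends on the data.

**Signal-to-noise analysis.** This paragraph is a guide to the proofs, which are in the appendices. In suitable units the signal on neuron $i$ is the odd integer $(Fc)_i$. Crosstalk between features and the sampling error of the coefficients add a noise of variance $\beta^2$ that is linear in the features. This noise feeds back through the neurons it flips, with gain $\chi(\sigma)$ at total noise level $\sigma$. The nonlinear noise has no feedback. Hence

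$$\sigma^2=\tau^2+\frac{\beta^2}{(1-\chi(\sigma))^2}, \tag{2}$$

which is the equation $\mathcal A(\sigma)=a$. The argument can be made rigorous because the order $N/\sqrt L$ neurons with small signal outnumber the features.

A majority has a parity component as large as each of its linear components. If $\ell=D$, all examples share the same parity, and the Hebb rule learns it like any feature. If also $L=D$, it turns the signals $1,3,5,7,\dots$ into $2,2,6,6,\dots$, which explains $\omega=2$.

At fixed $L=\ell$, a fraction of about $e^{-d\mathcal I}$ of the neurons is unstable, while some feature occurs in $(\log N)^{1-o(1)}$ examples. When the product of these two numbers is large, aligning unstable neurons with that feature starts an avalanche. High degrees similarly control the top eigenvalue of sparse graphs [13], and the erasure of weak memories by strong ones is familiar from [14].

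**Comparison with the replica analysis.** Formally letting $L\to\infty$ at fixed $LD/N$ in the zero-temperature saddle-point equations of [1] gives (2), with their $\kappa_1^2$ in place of $\vartheta$. Theorem 1 confirms this limit for the actual dynamics and gives its correction for sparse training. The parity and frequent-feature effects are absent from those equations. A different failure of Gaussian equivalence, in supervised learning, is studied in [15].

**Discussion.** We have shown that the Hebb rule generalizes up to an explicit boundary, and that in regime (1) sparse training moves this boundary only slightly. Our statements concern a typical test example and exclude the critical points.

Theorem 2(b) constructs a strictly descending path. We do not prove that random order finds it, and a factor $\log\log N$ would not be visible at the sizes simulated in [1]. The random-order threshold at fixed $L=\ell$ remains open, as does the range $1\ll L=\ell\lesssim\sqrt{\log N}$.

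## Appendix A: Signal and noise in the local field

In Appendices A–D we assume (1). The positive constants $C,c_0$ depend only on $a,\alpha,\vartheta$ and may change from line to line. We use repeatedly that

$$\kappa_n^2=\tfrac2{\pi n}(1+O(1/n)),\qquad L\le C\sqrt N,\qquad P\le CD^2,\qquad d\asymp L\ell,\qquad \kappa_\ell^2d\asymp L .$$

Changing the signs of some features, we take $c$ to be the indicator of a set $S$. Let $S_\nu$ be the support of $c_\nu$, and let $x_1,\dots,x_N$ be the rows of $F$. We write $E$ and $\Pr$ for the law of a fresh row $x$ at fixed coefficients, $\hat E$ and $\widehat{\Pr}$ for the average over the $N$ neurons, and $\mathbb E$ for the average over the data.

### A.1 The parity feature

Let $W_j$ be the total squared Walsh weight at level $j$ of the majority of $\ell$ signs. We use the following facts [16, §5.3]. Only odd levels occur. The coefficients at levels $1$ and $\ell$ are $\kappa_\ell$ and $(-1)^{(\ell-1)/2}\kappa_\ell$. Those at levels $j$ and $\ell+1-j$ have equal modulus, so $W_\ell,W_{\ell-2}\le C/\ell$. Finally, $\sum_{j>n}W_j\le C/\sqrt n$.

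Passing to subsequences, either $\ell<D$ for all $N$ or $\ell=D$ for all $N$. In the second case we append one coordinate to each vector: $(-1)^{(D-1)/2}\prod_kx_k$ to a row, $\prod_kc_{\nu k}$ to $c_\nu$, and $\prod_kc_k$ to $c$. We still regard $r_\nu$ as a function of the first $D$ coordinates. In both cases,

$$\xi_{\nu i}=\kappa_\ell\,c_\nu\cdot x_i+r_\nu(x_i),\qquad \mathbb E\,c_\nu c_\nu^\top=\tfrac\ell DI,\qquad \mathbb E\,c_\nu r_\nu(x)=0\ \text{ for every }x. \tag{A1}$$

The signal $\zeta=c\cdot x$ takes values in $\omega(2\mathbb Z+1)$. Also $\xi_i=\operatorname{sign}\zeta(x_i)$ and $E[x\operatorname{sign}\zeta]=\kappa c$.

Let $E_0$ be the uniform average on the whole cube. If $\ell<D$, then $E=E_0$. If $\ell=D$, then

$$Ef=E_0f\pm E_0\big[f\,e^{i\frac\pi2\sum_kx_k}\big]. \tag{A2}$$

We call the last term the *parity term*. For $f\ge0$ we always have $Ef\le2E_0f$.

The kernel $\Gamma(x,x')=\mathbb E\,r_\nu(x)r_\nu(x')$ equals $\sum_jW_jK_j(xx')$, summed over $3\le j\le\min(\ell,D-1)$. Here $xx'$ is the coordinatewise product and $K_j$ is the average of the monomials of degree $j$. We claim that, for independent $x,x'$,

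$$\|\Gamma\|_{L^2\to L^2}\le CD^{-2},\qquad E\,\Gamma(x,x')^4\le CD^{-6}. \tag{A3}$$

The eigenvalues are $W_j/\binom Dj$, and $W_j\le C/D$ for $j\ge D-2$. This gives the first bound. For the second, put $j'=\min(j,D-j)$, so that $|K_j|=|K_{j'}|\le1$. If $j'\ge6$, then $\|K_j\|_4\le\binom Dj^{-1/4}\le CD^{-3/2}$. If $j'\le5$, hypercontractivity gives $\|K_j\|_4\le CD^{-j'/2}$. Summing with the weights $W_j$ proves (A3).

### A.2 The linear noise

Define

$$A=\frac1d\sum_\nu c_\nu c_\nu^\top=I+Q,\qquad z=\kappa^{-1}\hat E[\xi x]-c,\qquad b=z+Qc .$$

**Lemma 1.** *(i) Whp $\|Q\|\le C\sqrt{(\ell+\log N)/d}=o(1)$, and $\|Qu\|_1\le C\sqrt{D/L}\,|u|$ for all $u$.*

*(ii) In probability, $|z|^2\to\pi a/2$, $|Qc|^2\to a/\alpha$ and $|b|\to\beta$. Each of $z$ and $Qc$ has vanishing sup norm, and vanishing projection on any unit vector independent of it.*

*Proof.* We start with (ii). Let $V$ be a sum of i.i.d. centred vectors $V_j$, with total covariance $\Sigma$ of bounded trace. Suppose that $\|\Sigma\|\to0$ and $\sum_j\mathbb E|V_j|^4\to0$. Expanding $\operatorname{Var}|V|^2$ and $\mathbb E\|V\|_4^4$ gives

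$$|V|^2-\operatorname{tr}\Sigma\to0,\qquad \|V\|_\infty\to0. \tag{A4}$$

For $z$, we have $\|\Sigma\|\le(\kappa^2N)^{-1}$, the trace tends to $\pi a/2$, and the fourth moments sum to $O(1/N)$.

For $Qc$, the summands are the centred vectors $(c\cdot c_\nu)c_\nu/d$, and the trace is asymptotic to $LD/P$. Khintchine's inequality on $S_\nu$ gives $\mathbb E(c\cdot c_\nu)^2(e\cdot c_\nu)^2\le C\ell^2/D$ for unit $e$. Hence $\|\Sigma\|\le C/L$. The fourth moments sum to at most

$$CP\ell^2d^{-4}\,\mathbb E|S\cap S_\nu|^2\le C/L^2. \tag{A5}$$

Since $z$ and $Qc$ are independent, (ii) follows.

For (i), if $\ell=D$ the $c_\nu$ are isotropic and subgaussian. Then whp $\|Q\|\le C\sqrt{D/P}$, which gives both claims.

Let $\ell<D$. By Chernoff's bound, whp every feature lies in $d+O(\sqrt{d\log N})$ supports. This bounds the diagonal of $Q$. Applying (A4) to this diagonal multiplied by $\sqrt{L/D}$ also gives $\sum_kQ_{kk}^2\le CD/L$ whp. It remains to treat the off-diagonal part $Q'$, and we condition on the supports.

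Consider a matrix $M$ with $D$ rows and independent signs at fixed positions, at most $\ell$ per column and $2d$ per row. By [17, Cor. 3.3],

$$\mathbb E\|MM^\top-\mathbb EMM^\top\|\le C\big(\sqrt{d\ell}+\ell+\sqrt{d\log D}+\log D\big).$$

This bounds $\mathbb E\|dQ'\|$. Flipping $c_{\nu k}$ changes $e\cdot dQ'e$ by at most $4|e_k|(|e\cdot c_\nu|+|e_k|)$. The Efron–Stein inequality therefore gives $\operatorname{Var}\|dQ'\|\le Cd$, and the first claim follows.

For the second claim we separate light and heavy terms, as in [18]. Fix $g\in\{\pm1\}^D$ and a unit vector $u$. Call $\nu$ heavy if $\sum_{k\in S_\nu}u_k^2>d/D$. At most $2D$ indices are heavy.

The light part of $g\cdot dQ'u$ is a quadratic form in the signs. Its squared Frobenius norm is at most $2\ell d$, and its operator norm is at most $2\sqrt{\ell d/D}$. By the Hanson–Wright inequality it is at most $C\sqrt{\ell dD}$, except with probability $e^{-3D}$. With the same probability, $\sum_{\rm heavy}(g\cdot c_\nu)^2\le C\ell D$. Cauchy–Schwarz and $\|A\|\le2$ then bound the heavy part by $C\sqrt{\ell dD}$. A union bound over $g$ and a $1/2$-net of $u$ finishes the proof. ∎

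### A.3 The nonlinear noise

Let $r=(r_\nu)_\nu$, $Y=(\kappa_\ell d)^{-1}\sum_\nu c_\nu r_\nu$ and $\eta_u=u\cdot Y$. Under $E_0$, resample each coordinate of $x$ at rate one, and let $x^\epsilon$ be the result at time $\epsilon$. Call $f$ *regular* if

$$E_0f^4\le C,\qquad E_0\big(f(x)-f(x^\epsilon)\big)^4\le C\epsilon^{4/5}\quad\text{for all dyadic }\epsilon\in[1/L,1].$$

For a unit vector $e$, the function $e\cdot x$ is regular, with $\epsilon$ in place of $\epsilon^{4/5}$.

**Lemma 2.** *Whp $\eta_u$ is regular for all $|u|\le2\sqrt L$. Moreover, whp $\|\hat E\,YY^\top\|\le C/L$ and $\|\hat E\,rr^\top\|\le L^{o(1)}$.*

*Proof.* Write $\eta_u=\sum_\nu t_\nu r_\nu$. By Lemma 1, $\sum t_\nu^2\le C$, and by Cauchy–Schwarz $\max t_\nu^2\le C/L$. Newton's identities give, for real $a_\nu$,

$$\Big(\sum a_\nu\Big)^4\le2\sum_{\rm distinct}a_{\nu_1}a_{\nu_2}a_{\nu_3}a_{\nu_4}+C\Big(\sum a_\nu^2\Big)^2. \tag{A6}$$

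Take $a_\nu=t_\nu(r_\nu(x)-r_\nu(x^\epsilon))$.

*The distinct terms.* Their $E_0$-mean is $\langle\mathcal T,u^{\otimes4}\rangle$ for a tensor $\mathcal T$ that does not depend on $u$. By (A1), terms of $\mathcal T$ with different index sets are orthogonal under $\mathbb E$. By (A3),

$$\mathbb E\|\mathcal T\|_F^2\le C\big(P\ell/(\kappa_\ell d)^2\big)^4\,E\,\Gamma^4\le CL^{-4}D^{-2}.$$

By Markov's inequality, whp this contribution is at most $L^{-4/5}$ for all $u$ and all the $O(\log L)$ values of $\epsilon$.

*The squares.* The terms subtracted from the majority in $r_\nu$ have increments with fourth moment at most $C\epsilon$. Also $\sum t_\nu^4\le C\epsilon$. It therefore suffices to show that, for $\nu\ne\mu$, both majorities change with probability at most $C\epsilon$. This is clear if $\ell\le20$.

For $\ell>20$, the probability that $|c_\nu\cdot c_\mu|>\ell/2$, in the original coordinates, is at most $\min\{2e^{-\ell/8},(4\ell/D)^{\ell/2}\}\le D^{-5}$. So whp no pair has this property. Then we can find two classes of at least $\ell/8$ coordinates each: either $S_\nu\setminus S_\mu$ and $S_\mu\setminus S_\nu$, or the common coordinates with equal signs and those with opposite signs.

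Condition on the resampled set and on the old and new values there. Let $\Delta_\nu,\Delta_\mu$ be the changes of the two linear forms. Let $n_1,n_2$ count the untouched coordinates in the two classes. If both majorities change, each of the two class sums lies in a given interval of length $O(|\Delta_\nu|+|\Delta_\mu|)$. This has probability at most

$$C(\Delta_\nu^2+\Delta_\mu^2)\big/\sqrt{(1+n_1)(1+n_2)} .$$

The mean of this bound is at most $C\epsilon$. Applying (A6) with $a_\nu=t_\nu r_\nu(x)$ likewise gives $E_0\eta_u^4\le C$. This proves regularity.

*The matrices.* Lemma 1 gives $|r(x)|^2\le CN$ and $L|Y(x)|^2\le CN$ for all rows $x$. We use the following consequence of [19, Thm. 1]. Let $X$ be centred, of diverging dimension $O(N)$, with $|X|^2\le CN$ and $\sup_{|e|=1}E(e\cdot X)^4\le C$. Then whp $\|\hat E\,XX^\top\|\le C$. To reduce to the isotropic case, add an independent Gaussian vector, and add samples if needed.

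This applies to $\sqrt L\,Y$. It also applies to $r$ if $L\le N^{1/4}$, by (A6), since the corresponding tensor has mean squared norm at most $CP^4D^{-6}\to0$.

If $L>N^{1/4}$, we use Rudelson's inequality [20] for $n$ independent vectors:

$$\mathbb E\Big\|\sum X_j\otimes X_j\Big\|\le2\Big\|\sum\mathbb EX_j\otimes X_j\Big\|+C\log n\;\mathbb E\max_j|X_j|^2 .$$

Apply it first to the functions $r_\nu\in L^2$, using (A3), and then to the vectors $r(x_i)$. Whp $\|\hat E\,rr^\top\|\le\log^2N=L^{o(1)}$. ∎

### A.4 The local field

For a configuration $s$ put

$$v=\kappa^{-1}\hat E[sx],\qquad y=\kappa^{-1}\hat E[sY],\qquad \rho=(1-m)/2 .$$

By (A1), the local field divided by $\kappa\kappa_\ell^2d$ is

$$h_i=(Av+y)\cdot x_i+\eta_v(x_i)+\varepsilon_i,\qquad \varepsilon_i=\frac{r(x_i)\cdot\hat E[sr]-(P/N)s_i}{\kappa\kappa_\ell^2d}. \tag{A7}$$

Lemma 2 gives $\hat E\varepsilon^2\le L^{-1+o(1)}$ for all $s$. By (A1) and (A3), $\mathbb E|y(\xi)|^2\le C(D/N+1/D)\to0$. Since whp $\|\hat E\,xx^\top\|\le C$, we obtain for all $s$

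$$|v-c|+|Av-c|\le C(1+\sqrt{\rho L}),\qquad |y|\le C\sqrt\rho+o(1). \tag{A8}$$

## Appendix B: Gaussian Equivalence Theorem for sparse coefficients

### B.1 Proof of Theorem 3

We work in the original $D$ coordinates. The appended coordinate changes $\eta$ by $o(1)$ in mean square, so the result also holds for $\eta_c$. After this subsection we write $\eta=\eta_c$.

At finitely many fixed points, the values of $\eta$ form a sum of $P$ i.i.d. centred vectors. They satisfy Lyapunov's condition by (A5). Let $x,x'$ be uniform, with independent coordinate pairs of correlation $\varrho\in[0,1]$. We claim that, in probability over $x,x'$,

$$\mathbb E\,\eta(x)\eta(x')=\frac L{\kappa_\ell^2d}\sum_{j\ge3}W_j\varrho^j+o(1). \tag{B1}$$

Expand $(c\cdot c_\nu)^2=|S\cap S_\nu|+\sum_{k\ne l\in S}c_{\nu k}c_{\nu l}$ inside $\mathbb E[(c\cdot c_\nu)^2r_\nu(x)r_\nu(x')]$.

The first term gives $(L\ell/D)\sum_jW_jK_j'(xx')$. Here $K_j'$ averages the monomials of degree $j$ over a random set that contains each index with probability at most $1/L+j/D$. So $K_j'$ has mean $\varrho^j$ and variance at most $j(1/L+j/D)$. The tail bound on $W_j$ controls large $j$.

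The second term gives $\sum_{k\ne l\in S}x_kx_lB_{kl}$, where $B_{kl}=\mathbb E[c_{\nu k}c_{\nu l}\,r_\nu(\mathbf 1)r_\nu(xx')]$. Bessel's inequality, conditionally on $S_\nu$, gives $\sum B_{kl}^2\le C(\ell/D)^2$. Since $x$ is independent of $xx'$, this term is $O(\ell/D)$ in $L^2$, which is negligible next to $L\ell/D$. This proves (B1).

Now fix $n\ge2$ and put $f=e^{it\eta}-e^{-t^2\tau^2/2}$. Take independent uniform $x^1,\dots,x^n$. For each coordinate independently, permute its $n$ values uniformly at random, and call the new vectors $\tilde x^1,\dots,\tilde x^n$. Given $\sum_jx^j$, the two arrays are independent and identically distributed. The function $\prod_je^{ip\cdot x^j}$ depends only on this sum. By Cauchy–Schwarz, for every $p$,

$$\big|E_0[fe^{ip\cdot x}]\big|^{2n}\le E\prod_{j=1}^nf(x^j)\overline{f(\tilde x^j)} .$$

The right side does not involve $p$. We average it over the coefficients.

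Each pair $x^j,\tilde x^{j'}$ has correlation $1/n$. By (B1), the values of $\eta/\tau$ on the two arrays converge, along subsequences, to two jointly Gaussian standard vectors. Their cross-covariance has entries in $[0,n^{-3}]$, hence norm at most $n^{-2}$.

The product of $n$ centred factors has Hermite components of degree at least $n$ only, and has $L^2$ norm at most one. So the limiting average is at most $n^{-2n}$. Thus

$$\limsup_N\ \mathbb E\sup_p\big|E_0[fe^{ip\cdot x}]\big|\le1/n ,$$

and $n$ is arbitrary. ∎

### B.2 Restriction to neurons with small signal

Let $\mathcal B=\{w:|w-c|\le\sqrt L/4\}$. Each $w\in\mathcal B$ has at least $3L/4$ *good* coordinates, meaning that $w_k\in[1/2,3/2]$. Write $X=w\cdot x$, and $U=e\cdot x$ for a unit vector $e$.

Let $n(p)=\sum_k\sin^2p_k$ if $\ell<D$. If $\ell=D$, let $n(p)$ be the minimum of this sum and $\sum_k\cos^2p_k$. The product formula for characteristic functions and (A2) give

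$$|Ee^{ip\cdot x}|+|E\,xe^{ip\cdot x}|+\|E\,xx^\top e^{ip\cdot x}\|\le Ce^{-n(p)/4}. \tag{B2}$$

As in [21], Jensen's inequality over the good coordinates gives

$$\int_Ie^{-\epsilon\,n(tw+p)}\,dt\le C(\epsilon L)^{-1/2} \tag{B3}$$

for $w\in\mathcal B$, any $p$, any $0<\epsilon\le1$ and any unit interval $I$.

**Lemma 3.** *For $w\in\mathcal B$, regular $f$, a unit interval $I$ and dyadic $\epsilon\in[1/L,1]$,*

$$E_0\big[(f(x)-f(x^\epsilon))^4;X\in I\big]\le C\kappa\epsilon^{3/10},\qquad E_0[f^4;X\in I]\le C\kappa .$$

*Proof.* Given $x^\epsilon$ and $x^{2\epsilon}$, the vector $x$ is obtained from $x^\epsilon$ by resampling for a time $\epsilon$. The Erdős–Littlewood–Offord inequality on the resampled good coordinates bounds the conditional probability of $X\in I$ by $C(\epsilon L)^{-1/2}$. Hence

$$E_0\big[(f(x^\epsilon)-f(x^{2\epsilon}))^4;X\in I\big]\le C\kappa\epsilon^{3/10}.$$

At the smallest scale, the increment from $x$ obeys the same bound without the indicator. Sum over the scales by Minkowski's inequality. For the second claim, add the bound $E_0[f(x^1)^4;X\in I]\le C\kappa$, which is proved in the same way. ∎

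**Lemma 4.** *Let $g$ be continuous, with $|g(X,U,\eta)|\le C(1+|U|+|\eta|)^3/(1+X^2)$. For each $\epsilon'>0$ there is $\theta>0$ such that whp*

$$\big|Eg(X,U,\eta+\theta f)-Eg(X,U,\tau Z)\big|\le\epsilon'\kappa$$

*for all $w\in\mathcal B$, all unit $e$ and all regular $f$.*

*Proof.* By Lemma 3, the region where some variable exceeds $K$ contributes at most $C\kappa/K$. We may therefore take $g$ compactly supported and, by uniform continuity, $\theta=0$.

Weight the laws of $(X,U,\eta)$ and $(X,U,\tau Z)$ by $\kappa^{-1}(1+X^2)^{-1}$. The resulting measures are bounded and tight. By Lévy's continuity theorem along subsequences, it suffices to show that the difference of their Fourier transforms tends to zero at each point, uniformly in $w,e$. With $f_t=e^{it\eta}-e^{-t^2\tau^2/2}$, this difference at $(t_1,t_2,t)$ is

$$\frac1{2\kappa}\int e^{-|t'|}\,E\big[e^{i((t'+t_1)w+t_2e)\cdot x}f_t(x)\big]\,dt' .$$

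By Lemma 3, replacing $f_t(x)$ with $f_t(x^\epsilon)$ changes it by at most $C|t|\epsilon^{3/40}$. Next,

$$E_0[e^{ip\cdot x}\mid x^\epsilon]=\prod_k(\cos p_k+ie^{-\epsilon}x^\epsilon_k\sin p_k).$$

This equals $e^{ip'\cdot x^\epsilon}$, for some $p'$, times a constant of modulus at most $\exp(-c_0\epsilon\sum_k\sin^2p_k)$. By (A2) and (B3), the modified integral is at most $C\epsilon^{-1/2}\sup_p|E_0[f_te^{ip\cdot x}]|$. Apply Theorem 3 and then let $\epsilon\to0$. ∎

## Appendix C: The effective map

### C.1 Reduction to the feature magnetizations

We write $o_\delta(1)$ for an error that is whp uniformly smaller than any prescribed constant, once $\delta$ is small enough. Let $s^+$ be the result of updating all neurons of $s$ at once. Define

$$\Phi(w)=\kappa^{-1}E[x\operatorname{sign}(w\cdot x+\tau Z)].$$

**Proposition 5.** *Uniformly over $\rho(s)\le\delta$ and unit $e$, for each fixed $\theta\in(0,1)$,*

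$$|v(s^+)-z-\Phi(Av(s))|=o_\delta(1),\qquad \rho(s^+)=o_\delta(1), \tag{C1}$$

$$\kappa^{-1}\hat E\big[|U|;\,|h|\le\theta|U|\big]\le C\theta+o_\delta(1). \tag{C2}$$

*Moreover, whp every configuration satisfies*

$$\rho^2\le C(1+|v-c|)/\sqrt L. \tag{C3}$$

*Proof. Step 1: a uniform law of large numbers.* Condition on the coefficients. All sets used below are Boolean combinations of boundedly many half-spaces in $(x,Y(x))$. They form a class of VC dimension $O(D)$. By the relative VC bound [22], whp, for all dyadic $p\in[1/L,1]$, every such set $G$ with $\Pr(G)\le p$ satisfies

$$|\widehat{\Pr}(G)-\Pr(G)|\le C\sqrt{(D/N)\,p\log(e/p)}+C(D/N)\log L .$$

The subgaussian matrix bound and a union bound give, whp for all $e$ and all sets $B$ of neurons,

$$\sum_{i\in B}U_i^2\le C\big(D+|B|\log(eN/|B|)\big).$$

Hence any $NL^{-2/3}$ neurons contribute $o(\kappa)$ to $\hat E(1+|U|)$. We may thus discard the neurons with $|U|>\log L$ and those with $|\varepsilon_i|>L^{-1/8}$. Integrating the VC bound over the level sets of $U$, which has subgaussian tails, gives

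$$|(\hat E-E)[\varphi;G]|\le C\kappa\Pr(G)^{1/4}+o(\kappa),\qquad \varphi\in\{1,U,|U|\}. \tag{C4}$$

*Step 2: the averages over a fresh row.* Take $w=Av$ and $H=(w+y)\cdot x+\eta_v$. By (A8) and Lemma 2, $H=X+\eta+o_\delta(1)f$ with $f$ regular. Integrating over $Z$ and using Lemma 3,

$$E\big[1+|U|;\ |X+\tau Z|\le2\theta(1+|U|)\big]\le C\theta\kappa .$$

Lemma 4, applied to a continuous majorant, gives

$$E\big[1+|U|;\ |H|\le\theta(1+|U|)\big]\le(C\theta+o_\delta(1))\kappa. \tag{C5}$$

Together with (C4) this proves (C2).

Since $\theta$ is arbitrary, (C5) lets us replace $s^+$ by $\operatorname{sign}H$, and the sign by a continuous approximation. We apply Lemma 4 in this way to $U(\operatorname{sign}(X+\eta)-E_Z\operatorname{sign}(X+\tau Z))$. It gives

$$\kappa^{-1}E[U\operatorname{sign}H]=e\cdot\Phi(w)+o_\delta(1).$$

Since $\|H-\zeta\|_2\le C(1+\sqrt{\delta L})$, the signs of $H$ and $\zeta$ differ with probability $o_\delta(1)$. By (C4) we can therefore replace $\hat E$ with $E$ in

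$$e\cdot(v(s^+)-c-z)=\kappa^{-1}\hat E[U(\operatorname{sign}H-\operatorname{sign}\zeta)]+o_\delta(1).$$

This proves the first part of (C1).

*Step 3: Hamming distances.* For $M\ge1$, (C4) gives $\widehat{\Pr}(|\zeta|\le M)\le CM/\sqrt L$. Splitting at $M$ and optimizing,

$$\rho^2\le C\big(1+\hat E[|\zeta|;s\ne\xi]\big)/\sqrt L .$$

The last average equals $\frac\kappa2\,c\cdot(v(\xi)-v(s))$, which proves (C3). For $s^+$ it is at most $\hat E|h-\zeta|\le C(1+\sqrt{\delta L})$. This completes (C1). ∎

### C.2 Evaluation of the map

Put $\sigma_\lambda=\omega^{-1}\sqrt{\tau^2+\lambda^2\beta^2}$ and $\chi_\lambda=\chi(\sigma_\lambda)$. Let $\hat c,\hat b$ be the unit vectors along $c,b$. Let $\varphi_\tau$ be the density of $\tau Z$. The Jacobian

$$\Phi'(w)=2\kappa^{-1}E[xx^\top\varphi_\tau(X)]$$

is symmetric. By Lemma 3 it is bounded and Lipschitz on $\mathcal B$, uniformly in $N$.

**Lemma 6.** *(i) Whp, uniformly for bounded $\lambda$,*

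$$\Phi'(c+\lambda b)=\chi_\lambda(I-\hat c\hat c^\top)+\lambda(\partial_\lambda\chi_\lambda)\hat b\hat b^\top+o(1),\qquad \Phi(c+\lambda b)=c+\lambda\chi_\lambda b+o(1).$$

*Also, $\kappa^{-1}E[e^{itb\cdot x};\zeta=\omega k]\to\omega e^{-t^2\beta^2/2}$ for fixed $t$ and fixed odd $k$.*

*(ii) If $|w-c|\le C(1+\sqrt{\delta L})$, then*

$$\Phi_k(w)=\lambda_0w_k+\mu_kw_k^3/L+\mathcal R_k,\qquad \lambda_0=1+o_\delta(1),\qquad \mu_k=\tfrac13+o_\delta(1).$$

*For every $T\ge1$, with $n_T(w)=\min_{1/2\le t\le T}n(tw)$,*

$$|\mathcal R|\le C\big(e^{-\tau^2T^2/4}+e^{-n_T(w)/8}\big)+o(1).$$

*Proof.* (i) Fourier inversion gives

$$\Phi'(w)=\frac1{\pi\kappa}\int e^{-\tau^2t^2/2}E[xx^\top e^{itX}]\,dt .$$

By (B2) and (B3), large $|t|$ contribute uniformly little. Write $t=\pi j/\omega+\theta/\sqrt L$ with $j$ an integer. Since $\zeta\in\omega(2\mathbb Z+1)$,

$$e^{itX}=(-1)^je^{ip\cdot x},\qquad p=\theta c/\sqrt L+t\lambda b .$$

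For bounded $j,\theta$, Lemma 1 shows that $|p|$ is bounded and $\|p\|_\infty\to0$. Hence

$$E[xx^\top e^{ip\cdot x}]=e^{-|p|^2/2}(I-pp^\top)+o(1).$$

On bounded ranges of $t$, (B2) gives domination by a multiple of $e^{-c_0\theta^2}$, except for the parity term when $\ell=D>L$. In that case at least three coordinates lie outside $S$. Every entry of the parity term then contains a factor $\sin(t\lambda b_k)$, so this term contributes $O(\|b\|_\infty)$ by (B3).

Integrating over $\theta$, using $\hat b\cdot\hat c\to0$, and summing over $j$ gives the Jacobian. By symmetry $\Phi(c)$ is parallel to $c$, and $c\cdot\Phi(c)=|c|^2+O(1)$. So $\Phi(c)=c+o(1)$, and integration in $\lambda$ gives the second formula. The last claim follows from the same Fourier calculation over one period.

(ii) We have

$$\Phi(w)=\frac1{\pi\kappa}\int e^{-\tau^2t^2/2}E[x\sin tX]\,\frac{dt}t .$$

By (B2) and (B3), the range $|t|>1/2$ obeys the bound stated for $\mathcal R$. For $|t|\le1/2$, the good coordinates make the parity term $O(|t|e^{-c_0L})$. The remaining part has the stated form, with

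$$\lambda_0=\frac1{\pi\kappa}\int_{-1/2}^{1/2}e^{-\tau^2t^2/2}\prod_j\cos(tw_j)\,dt,$$

$$\mu_k=\frac L{\pi\kappa}\int_{-1/2}^{1/2}e^{-\tau^2t^2/2}\,t^2\,\frac{\sin(tw_k)-tw_k\cos(tw_k)}{(tw_k)^3}\prod_{j\ne k}\cos(tw_j)\,dt .$$

The products are at most $e^{-c_0Lt^2}$ in modulus, and differ from their values at $w=c$ by at most $|t||w-c|$. Substitute $t=\theta/\sqrt L$ and use dominated convergence. ∎

## Appendix D: Zero-temperature dynamics

Here we prove Theorem 1. Time is measured in sweeps. Every flip lowers $\mathcal H$ by at least $1/N$, so there are at most $N^2P$ flips. Whp the dynamics therefore stops within $N^5$ steps.

Updating neuron $i$ changes $v$ by $\Delta v=(s_i^+-s_i)x_i/(\kappa N)$. Thus $|\Delta v|\le C/\sqrt N$, and the conditional second moment of $e\cdot\Delta v$ is at most $CL/N^2$. While $\rho\le\delta$, (C1) gives

$$N\,\mathbb E[\Delta v\mid s]=z+\Phi(Av)-v+o_\delta(1),\qquad N\,\mathbb E[|\Delta v|^2\mid s]=o_\delta(1). \tag{D1}$$

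The expectation is now over the choice of neuron. A function of $v$ with bounded gradient and Hessian therefore has the drift given by the chain rule, up to $o_\delta(1)$. By Freedman's inequality, whp its martingale part varies by $o(1)$ in every window of at most $L^{2/3}$ sweeps within the first $N^5$ steps. We always stop the process when it leaves the region where these bounds hold.

### D.1 Bounded times

Let $u=Av-c$, so that $u(0)=b+o(1)$. While $u$ is bounded, $\rho=o(1)$ by (C3), and $v=c+u-Qc+o(1)$. The drift of $u$ is then

$$b+\Phi(c+u)-c-u+o(1).$$

By (D1) and Doob's inequality, its vector martingale part is $o(1)$ on bounded time intervals. Lemma 6(i) and Gronwall's inequality give, on such intervals,

$$u(t)=\lambda(t)b+o(1),\qquad \dot\lambda=1-\lambda(1-\chi_\lambda),\qquad \lambda(0)=1. \tag{D2}$$

As a function of $\sigma^2$, $1-\chi$ is the survival function of $\frac2{\pi^2}\sum_{j\ge1}\mathcal E_j/j^2$, where the $\mathcal E_j$ are independent standard exponentials [23]. It therefore lies in $(0,1)$ and is log-concave. It follows that $1/\mathcal A$ is strictly convex in $\sigma^2$, and it diverges at both ends. By the definitions,

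$$1-\lambda^2(1-\chi_\lambda)^2=\beta^{-2}\sigma_\lambda^2(1-\chi_\lambda)^2\Big(\frac a{\mathcal A(\sigma_\lambda)}-\omega^2\Big),$$

and $\omega^2\mathcal A<a$ on $(0,\sigma_1]$.

If $a>\omega^2a_c$, we conclude that $\lambda(t)\to\infty$. If $a<\omega^2a_c$, then $\lambda(t)$ increases to a simple zero $\lambda_*$ of its velocity, and $\sigma_{\lambda_*}=\sigma_*$.

### D.2 Below the threshold

Because the zero is simple, $\partial_\lambda(\lambda\chi_\lambda)<1$ at $\lambda_*$. Lemma 6(i) and the Lipschitz bound then give $\Phi'\preceq(1-c_0)I$ in a ball of fixed radius about $c+\lambda_*b$. In this ball, $V=|u-\lambda_*b|^2$ has drift at most $-c_0V+o(1)$.

For any small $\epsilon>0$, (D2) brings $V$ below $\epsilon$ in bounded time. The negative drift and the martingale bound keep it below $2\epsilon$ until the dynamics stops. Hence $m=1-o(1)$ throughout, and at the fixed point

$$v=c+\lambda_*b-Qc+o(1).$$

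Lemma 1 gives $\|v-c\|_\infty\to0$.

At the fixed point $s=s^+$, and $H=\zeta+\lambda_*b\cdot x+\eta+o(1)f$ with $f$ regular. Use (C4), (C5), and Lemma 4 with $w=c$ and $e=\hat b$. They give

$$\rho=\Pr\big(\zeta(\zeta+\lambda_*b\cdot x+\tau Z)<0\big)+o(\kappa).$$

By the last claim of Lemma 6(i), with Lemma 3 controlling the tails,

$$\rho/\kappa\to2\omega\sum_{k=1,3,\dots}\mathbb P(Z>k/\sigma_*).$$

This proves part (a).

### D.3 Escape above the threshold

We must exclude trapping near the many other mixtures around $\xi$. For this we build a function that measures progress and also keeps $w$ away from lattice vectors.

Group all but at most two of the first $D$ coordinates into pairs $j=(k,k')$ with $c_k=c_{k'}$. Write $\partial_jv=v_k-v_{k'}$ and $\epsilon_j=\operatorname{sign}\partial_jz$. Define $g_0$ by

$$g_0\cdot v=D^{-1/2}\sum_j\epsilon_j\partial_jv,$$

so that $|g_0|\le1$. The variables $\sqrt D\,\partial_jz$ have bounded fourth moments, and converge pairwise to independent centred Gaussians of variance $\pi a$. Thus $g_0\cdot z\to b_0:=\sqrt{a/2}$. By Lemma 1, $g_0\cdot Qc\to0$.

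Fix $T\ge1$. Take a smooth $\phi$ supported in $|t|\le1/(2T)$, with $\phi(t)=t$ for $|t|\le1/(4T)$, $|\phi(t)|\le|t|$ and $|\phi'|\le C$. Set

$$\Psi(v)=D^{-1/2}\sum_j\epsilon_j\,\phi(\partial_jv/q),\qquad q=c\cdot v/|c|^2 .$$

Assume $\rho\le\delta$ with $\delta$ small, and let $w=Av$. For $t\in[1/2,T]$ we have

$$|\phi(\partial_jv/q)|\le C|\sin(t\partial_jv)|,\qquad \sum_j\sin^2(t\partial_jw)\le2n(tw).$$

Lemma 1 gives $\|w-v\|_1\le C\sqrt D$. Hence

$$\Psi(v)\le C\sqrt{n_T(w)}+CT .$$

By Lemma 6(ii), we can choose $T$ and then $R$, independently of $\delta$, such that $\Psi\ge R$ implies $|\mathcal R|\le b_0/8$.

Define $g$ like $g_0$, with $\epsilon_j$ multiplied by $\phi'(\partial_jv/q)$. Then

$$\nabla\Psi=\frac1q\Big(g-\frac{g\cdot(v-c)}{q|c|^2}\,c\Big).$$

At most $CT^2|v-c|^2$ pairs have $\phi'\ne1$, and $L\le D$. So (A8) gives

$$|\nabla\Psi-g_0|=o_\delta(1),\qquad \|\nabla\Psi\|_\infty\le C/\sqrt L .$$

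The Hessian is bounded by a constant $C_T$. Since $\Psi$ is homogeneous of degree zero, $\nabla\Psi\cdot v=0$. By (D1) and Lemma 6(ii), the drift of $\Psi$ is

$$\nabla\Psi\cdot\big(z+\lambda_0Qc+\lambda_0Q(v-c)+(\mu_kw_k^3/L)_k+\mathcal R\big)+o_\delta(1).$$

We estimate the terms in turn.

* The first two give $b_0+o_\delta(1)$.
* The third is $o_\delta(1)$. For the $g$ part, use $\|g\|_\infty\le C/\sqrt D$ and Lemma 1(i). For the $c$ part, use $|Qc|\le C$.
* The fourth is at most $CL^{-3/2}(L+|w-c|^3)=o_\delta(1)$.
* The last is at most $b_0/4$ in modulus when $\Psi\ge R$.

For small $\delta$, the drift is therefore at least $b_0/2$ while $\Psi\ge R$ and $\rho\le\delta$.

By (D2) and Lemma 1, $\Psi=\lambda(t)b_0+o(1)$ at bounded times. So $\Psi\ge R+2$ at some bounded time $t_0$. For the next $L^{2/3}$ sweeps, as long as $\rho\le\delta$, the martingale bound gives

$$\Psi(t)\ge\Psi(t_0)-1+b_0(t-t_0)/2. \tag{D3}$$

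But $\Psi\le C|v-c|\le C\sqrt L$ in this region. Hence $\rho$ exceeds $\delta$ at a time $t_1=O(\sqrt L)$. This is the first claim of (b).

### D.4 The final fixed point

Now assume $\ell\ge\log N$, so that $\|Q\|\le C/\sqrt L$. Let

$$\mathcal G=\frac{P/2-\mathcal H}{\kappa^2\kappa_\ell^2dN}.$$

A flip of neuron $i$ raises $\mathcal G$ by $2|h_i|/(\kappa N)$. By (A1) and Lemma 2,

$$\mathcal G=\tfrac12v\cdot Av+v\cdot y+O(L^{o(1)}).$$

In particular $\mathcal G(\xi)=L/2+o(\sqrt L)$.

*The gain during the escape.* Let $W=\Psi+\sqrt{1+|v-c|^2}$, so that $|\nabla W|\le3$, and take $e$ along $\nabla W$. At each step,

$$\Delta W\le\frac3\theta\,\Delta\mathcal G+\frac6{\kappa N}|U_i|\,\mathbf 1\{|h_i|\le\theta|U_i|\}+\frac{C_T}N\mathbf 1\{\text{flip}\}.$$

Choose $\theta$ and then $\delta$ small. By (C1) and (C2), the last two terms have drift at most $b_0/4$. They obey the same martingale bound as before.

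Sum from $t_0$ to $t_1$ and use (D3). By (C3), $|v-c|\ge c_0\delta^2\sqrt L$ at time $t_1$. Therefore

$$\mathcal G(\tilde s)\ge L/2+c_1\sqrt L \tag{D4}$$

for a constant $c_1>0$.

*The gain at a nearby fixed point.* Let $s$ be any fixed point with $\rho\le\delta'$, and put $w=Av$. By (C1),

$$v=z+\Phi(w)+o_{\delta'}(1). \tag{D5}$$

The vectors $w-v$, $z$ and $\mathcal R$ are bounded. By Lemma 6(ii), so is the vector with entries $(\lambda_0-1)w_k+\mu_kw_k^3/L$. Its good coordinates show that $|\lambda_0-1|\le C/\sqrt L$. It follows that $\sum_kw_k^6\le CL^2$. Splitting at $|w_k|=2$ and using Cauchy–Schwarz,

$$\|w\|_4^4\le CL(1+|w-c|).$$

We now use $E|X|=\frac1\pi\int(1-E\cos tX)\,t^{-2}dt$. For $|t|\le1/2$, telescoping the product of cosines gives

$$|E\cos tX-e^{-t^2|w|^2/2}|\le Ct^4\|w\|_4^4\,e^{-c_0Lt^2}.$$

For $|t|>1/2$ we use (B2) and (B3). Hence

$$w\cdot\Phi(w)\le\kappa^{-1}E|X|\le\sqrt L\,|w|+C+C\|w\|_4^4/L\le\tfrac12(L+|w|^2)+o_{\delta'}(1)\sqrt L .$$

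By Lemma 1 and (A8), both $z\cdot w$ and $|w|^2-v\cdot w=w\cdot Qv$ are $o_{\delta'}(1)\sqrt L$. Taking the scalar product of (D5) with $w$ gives $v\cdot w\le L+o_{\delta'}(1)\sqrt L$. Thus

$$\mathcal G(s)\le L/2+o_{\delta'}(1)\sqrt L .$$

For small $\delta'$ this is incompatible with (D4). So $\rho(\tilde s)>\delta'$, and Theorem 1 is proved. ∎

## Appendix E: Examples with $L=O(1)$ coefficients

Here we prove Theorem 2, without using Appendices A–D. Constants may depend on $L$, $\alpha$, $\gamma$ and the bound on $D/N$. As before, $c$ is the indicator of $S$, and the $x_i$ are the rows of $F$.

Let $\Lambda=\log N$. Then $d$ is bounded below, and $d/\log\Lambda\to\alpha L/\gamma$. Put

$$\psi_\nu(x)=\operatorname{sign}(c_\nu\cdot x),\qquad \Sigma=E\,\psi\psi^\top .$$

### E.1 The training set

The *degree* of a feature is the number of training examples that contain it. A feature is *frequent* if its degree exceeds $\Lambda^{1/4}$. Two features are adjacent if they occur in a common example. The following properties hold whp.

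1. All degrees are at most $\Lambda$, and at most $N\Lambda^{-20}$ features are frequent.
2. Each example meeting $S$ does so in one feature, and these examples are disjoint outside $S$. No frequent feature is within distance four of $S$.
3. Some feature $*$ has degree at least $\Lambda/(4\log\Lambda)$, and has no other frequent feature within distance four.
4. We have $\varsigma^2:=\|\Sigma\|_F^2/N=(1+o(1))\,\alpha(1+\kappa^4Ld)$.

Indeed, each degree is binomial with mean $d$, and exceeds $k$ with probability at most $(ed/k)^k$. This gives 1. A neighbourhood of radius four contains $\Lambda^{O(1)}$ features, so exploring it from $S$ gives 2.

A given feature reaches the degree in 3 with probability at least $N^{-1/3}$. These events are negatively correlated, so their number concentrates. Exploring from such a feature shows that only a vanishing fraction of them have another frequent feature nearby.

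For 4, there are $(1+o(1))PLd$ ordered pairs of examples sharing exactly one feature, and each has $|\Sigma_{\nu\mu}|=\kappa^2$. Only $\Lambda^{O(1)}$ pairs of distinct indices share more.

We also note that the degrees in $S$ are $d+O(\sqrt d)$ in probability. From now on we condition on the coefficients.

### E.2 Two estimates

Let $(\varphi_\nu)_{\nu\in\mathcal M}$ be centred functions of a row, bounded by 2. Suppose that each coordinate affects at most $\Delta\ge1$ of them. Then whp, for all sets $B$ of neurons and all signs,

$$\Big|\sum_{j\in B}\pm\varphi(x_j)\Big|^2\le C|B|\big(|\mathcal M|+\Delta|B|\log(eN/|B|)\big). \tag{E1}$$

To see this, fix $B$ and the signs, and call the sum $V$. Hoeffding's bound gives $\mathbb Ee^{c_0V_\nu^2/|B|}\le2$.

Finner's inequality [24] states that $\mathbb E\prod f_\nu\le\prod(\mathbb Ef_\nu^\Delta)^{1/\Delta}$ for nonnegative functions of independent variables, each variable being used at most $\Delta$ times. Applied to the columns of $F$, it gives

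$$\mathbb E\,e^{c_0|V|^2/(\Delta|B|)}\le2^{|\mathcal M|/\Delta}.$$

Markov's inequality and a union bound prove (E1).

Next consider the initial stabilities $g_i=\xi_i\sum_{j\ne i}J_{ij}\xi_j$. Let

$$\mathsf S(x)=\operatorname{sign}(c\cdot x)\sum_{k\in S}\sum_\nu c_{\nu k}\psi_\nu(x),\qquad \mathsf g=\kappa^2\mathsf S+\varsigma Z .$$

Let $\phi$ have three bounded derivatives and $|\phi(0)|\le\Lambda$. We claim that whp, for either sign,

$$\frac1N\sum_i\phi(g_i)\,\mathbf 1\{\xi_ix_{i*}=\pm1\}=\tfrac12E\phi(\mathsf g)+O(N^{-1/5}). \tag{E2}$$

Condition on two rows $x_1,x_2$. Apart from the term $J_{12}$, the pair $(g_1,g_2)$ is a sum of $N-2$ i.i.d. vectors. Up to $O(\Lambda^C/N)$, the means are $\kappa^2\mathsf S(x_i)$ and the covariances are $\xi_i\xi_{i'}\psi(x_i)^\top\Sigma\psi(x_{i'})/N$.

The bounded differences inequality and property 1 give the following bounds, outside an event of probability $N^{-10}$. The covariance matrix is $\varsigma^2I+O(\Lambda^CN^{-1/2})$. The coupling $J_{12}$ is $O(\Lambda^CN^{-1/2})$. Each summand has third absolute moment $O(\Lambda^CN^{-3/2})$.

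Lindeberg replacement now evaluates the first two moments of the left side of (E2), with error $O(\Lambda^CN^{-1/2})$. The variable $\mathsf S$ does not involve $x_*$. Chebyshev's inequality proves the claim.

Given $(x_k)_{k\in S}$, the terms of $\mathsf S$ are independent signs with means $\kappa x_k\operatorname{sign}(c\cdot x)$. Their sum is stochastically smallest when exactly $(L+1)/2$ of the $x_k$ agree with the majority. This event has constant probability. If $\gamma<\infty$, Cramér's theorem and property 4 give, for fixed $M$,

$$\Pr(\mathsf g\le-M)=e^{-d(\mathcal I+o(1))}=\Lambda^{-\alpha L\mathcal I/\gamma+o(1)}. \tag{E3}$$

If $\gamma=\infty$, the Gaussian term alone makes this probability at least $\Lambda^{-o(1)}$.

### E.3 Below the threshold

We construct an energy barrier, in the manner of [5]. Let $\alpha L\mathcal I>\gamma$, so that $d\to\infty$. For small $\epsilon>0$, Chernoff's bound and (E2), applied to a smooth majorant, give

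$$\sum_i(\epsilon d-g_i)_+\le N\Lambda^{-1-2\epsilon}.$$

Flipping a set $B$ of $n=\lfloor N\Lambda^{-1-\epsilon}\rfloor$ neurons changes the energy by at least

$$2\sum_{i\in B}g_i-\frac2N\Big|\sum_{i\in B}\xi_i\psi(x_i)\Big|^2\ge2\epsilon dn-Cn>0 .$$

Here we used (E1) with $\Delta=\Lambda$. Updates never raise the energy, so they cannot reach distance $n$. This proves part (a).

### E.4 Above the threshold

Multiply each row $x_i$ and each spin $s_i$ by $x_{i*}$. The dynamics is equivalent, feature $*$ becomes the all-ones vector, and the other columns remain independent and uniform. We build a path using modified fields that ignore the other frequent features. We then check that it is legal for the true fields.

Let $V$ be the set of features within distance one of a frequent feature other than $*$. Let $\mathcal N$ be the set of examples meeting $V$. Both have size at most $N\Lambda^{-10}$, and no example in $\mathcal N$ meets $S\cup\{*\}$. Define

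$$\bar\psi=E[\psi\mid x_k,\ k\notin V],\qquad \bar h_i(s)=\frac1N\sum_{j\ne i}\bar\psi(x_i)\cdot\bar\psi(x_j)\,s_j .$$

Starting from $\xi$, let $B$ be the set flipped so far, and put $\rho=|B|/N$. Flip the first neuron that has

$$s_i=-1\quad\text{and}\quad\bar h_i\ge1+\Lambda^{0.9}\rho ,$$

and repeat while such a neuron exists. This path is independent of the columns in $V$.

*The flips are legal.* Put $\psi'=\psi-\bar\psi$, which vanishes outside $\mathcal N$. The true field minus $\bar h_i$ is

$$\frac1N\sum_{j\ne i}s_j\,\psi(x_i)\cdot\psi'(x_j)+\psi'(x_i)\cdot u,\qquad u=\Big(\frac1N\sum_{j\ne i}s_j\bar\psi_\nu(x_j)\Big)_{\nu\in\mathcal N}.$$

Condition on the columns outside $V$. Given also row $i$, the first term is centred, and its squared bounded differences sum to at most $C|V|\Lambda^2/N$. So it is $o(1)$, except with probability $N^{-5}$.

At $s=\xi$, a second moment bound gives $|u|\le C\Lambda^{-4}$ whp. Apply (E1) to $(\bar\psi_\nu)_{\nu\in\mathcal N}$ with $\Delta=\Lambda^{1/4}$. Along the whole path it gives

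$$|u|\le C(\Lambda^{-4}+\Lambda^{1/7}\rho).$$

If an example in $\mathcal N$ contains a frequent feature, its support lies in $V$, so $u_\nu=0$. The squared bounded differences of the centred variable $\psi'(x_i)\cdot u$ therefore sum to at most $C\Lambda^{1/4}|u|^2$. It is at most $C\Lambda^{5/8}|u|$ in modulus, except with probability $N^{-5}$.

By a union bound, the true and modified fields differ by at most $o(1)+C\Lambda^{0.8}\rho$, at every neuron and every point of the path. Every flip is thus an update of the original dynamics.

*The path reaches the feature.* The mean $p=E\bar\psi$ has entries $\kappa c_{\nu*}$. By property 3, $|p|^2\ge\Lambda^{1-o(1)}$. Apply (E1) to $\bar\psi-p$ with $\Delta=\Lambda^{1/4}$. For every nonempty set $B'$,

$$\Big|\frac1{|B'|}\sum_{j\in B'}\bar\psi(x_j)-p\Big|\le C\sqrt{N/|B'|}+C\Lambda^{1/7}. \tag{E4}$$

Fix $0<\epsilon<\min\{1/2,\,1-\alpha L\mathcal I/\gamma\}$. Let $B'$ consist of at least $N\Lambda^{-1+\epsilon}$ neurons that are still negative. For this set the right side of (E4) is $o(|p|)$. For $i\in B'$,

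$$\bar h_i=-g_i+o(1)+\frac2N\,\bar\psi(x_i)\cdot\sum_{j\in B}\bar\psi(x_j).$$

Apply (E4) to both $B$ and $B'$. The average of the last term over $B'$ is at least $(2-o(1))\rho|p|^2-C\sqrt\rho\,|p|$. Hence, for a constant $C_1$,

$$\frac1{|B'|}\sum_{i\in B'}\bar h_i\ge-\frac1{|B'|}\sum_{i\in B'}g_i+\rho|p|^2-C_1. \tag{E5}$$

By (E2) and (E3), at least $3N\Lambda^{-1+\epsilon}$ neurons have $\xi_i=-1$ and $g_i\le-C_1-1$. While $\rho\le\Lambda^{-1+\epsilon}$, take $B'$ to be those among them that have not flipped. Since $|p|^2\ge\Lambda^{0.9}$, (E5) shows that another flip is available.

Now suppose that $\rho>\Lambda^{-1+\epsilon}$ and that at least $N\Lambda^{-\epsilon}$ neurons are negative. Take $B'$ to be all of them. By Markov's inequality, whp $\frac1N\sum_ig_i^2\le\Lambda^{o(1)}$. The average of $g_i$ over $B'$ is then at most $\Lambda^{\epsilon/2+o(1)}$, whereas $\rho|p|^2\ge\Lambda^{\epsilon-o(1)}$. Again (E5) provides a flip.

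The path therefore ends within distance $N\Lambda^{-\epsilon}$ of feature $*$. Since $*\notin S$, this feature has overlap $o(1)$ with $\xi$ whp. This proves part (b). ∎
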